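\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\begin{document}

\title{The Capacity of the Deterministic Four-User Relay Network
with Relay Messages: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four users and a relay exchange private messages over a linear deterministic network with no links between the users. Zewail, Mohasseb, Nafie and El Gamal stated that the single sided genie bounds give the capacity region of this network for arbitrary uplink and downlink gains. We show that this statement is false in general, and we give a short proof of the correct capacity region for all gains. If one user is strongest in both directions, the stated region is correct. Otherwise, two inequalities that couple the uplink with the downlink complete it. We also determine exactly the gains for which the original statement holds. Achievability uses one scheme, which XORs bits along directed cycles of messages. It needs neither detours nor a separate treatment of the relay messages.
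\end{abstract}

\section{Introduction}
When users communicate through a common relay, each of them can cancel its own messages from what it hears. The relay can therefore serve several users with one sum of bits. The linear deterministic model of Avestimehr, Diggavi and Tse \cite{adt} allows this saving to be computed exactly. In this paper we compute it for four users and a relay that has messages of its own.

\subsection{Related Work}
In \cite{pairs}, the capacity of the multi-pair bidirectional relay network was achieved by adding opposite messages on a common level. Mokhtar et al.\ \cite{mokhtar} introduced the single sided genie bounds, together with detours, in which a user forwards bits for other users. Zewail et al.\ applied these ideas to four users with reciprocal channels \cite{recip} and to three users with relay messages \cite{three}.

The same authors treated four users with relay messages and non-reciprocal channels in \cite{zmne}. Theorem~1 of that paper states that the genie bounds are tight. Its proof first removes the relay messages and computes the gains of a reduced network. It then selects one of twelve detours, according to a most violated inequality and the order of the gains. We know of no other proof and of no earlier correction.

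Our scheme is a form of the cyclic communication of Chaaban and Sezgin. They used it for the reciprocal three-user deterministic network \cite{ychannel}, and then for MIMO networks with identical users \cite{cyclic}, serving short cycles first as we do. Cyclic codes are also known in index coding \cite{dynamic}, where the counterpart of the genie bound is the acyclic subgraph bound \cite{index}. Yu and Neely \cite{yu} proved them optimal for planar unicast instances through the duality between cycle packings and feedback arc sets in planar digraphs \cite{ly}. We borrow these ideas, but our proofs use none of these results.

\subsection{Scenario and Contributions}
We consider the network of \cite{zmne} with arbitrary gains. Theorem~1 of \cite{zmne} cannot be proved as stated, because it has a counterexample with five messages of rate one and gains at most four. We prove the corrected capacity region instead, and deduce the original statement for exactly those gains for which it is true.

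Two observations make the proof short. First, a cycle can be coded so that its strongest transmitter saves one uplink level and its strongest receiver saves one downlink level. One count then handles every order of the gains, and the relay messages as well. Second, once opposite messages are paired, at most three directed cycles remain, and they can be packed greedily. The only obstruction is that the uplink and the downlink may need two different triangles that share a message. Our new upper bound shows that no code, with or without detours, avoids this obstruction.

\subsection{Outline}
Sections~\ref{model} and \ref{main} give the model and the results. Achievability is proved in Section~\ref{ach} and the upper bound in Section~\ref{upper}. Section~\ref{examples} contains the counterexample and an illustration of the scheme. Section~\ref{knode} comments on larger networks, and Section~\ref{concl} concludes. The two lemmas used for achievability are proved in the appendices.

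\section{System Model}\label{model}
The users form the set $V=\{1,2,3,4\}$, and node $5$ is the relay. User $i$ has nonnegative integer gains $n_i$ in the uplink and $m_i$ in the downlink, written $n_{i5}$ and $n_{5i}$ in \cite{zmne}. In each channel use, user $i$ puts a bit on each of the uplink levels $1,\dots,n_i$, and the relay observes the sum modulo $2$ on every level. In the same use, the relay puts a bit on each downlink level, and user $j$ observes the levels $1,\dots,m_j$. As in \cite{zmne}, we list the users in two orders,
\[
n_t\ge n_u\ge n_v\ge n_w,\qquad m_a\ge m_b\ge m_c\ge m_d .
\]
Ties are broken arbitrarily, once and for all, and ``stronger'' refers to these orders.

For distinct $i,j\in\{1,\dots,5\}$, node $i$ has a message $W_{ij}$ for node $j$. In a code of length $N$, the messages are independent and uniform, and $W_{ij}$ has $NR_{ij}+o(N)$ bits. Each transmission of a node may depend on its own messages and on all its earlier observations, so detours are allowed. Each node decodes from its observations and its own messages. A nonnegative tuple $R=(R_{ij})$ is achievable if the error probability can be made to vanish as $N\to\infty$. The capacity region $\cC$ is the closure of the set of achievable tuples.

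\section{Main Result}\label{main}
For nonempty $S\subseteq V$, let $n(S)=\max_{i\in S}n_i$ and $m(S)=\max_{i\in S}m_i$, and put
\[
U(S)=\sum_{i\in S}\sum_{j\ne i}R_{ij},\qquad
D(S)=\sum_{j\in S}\sum_{i\ne j}R_{ij},\qquad
\tau(S)=\min_{\prec}\sum_{\substack{i,j\in S\\ i\prec j}}R_{ij}.
\]
The inner sums in $U$ and $D$ include node $5$, and the minimum is over the linear orders of $S$. Let
\[
P=V\setminus\{t\},\qquad Q=V\setminus\{a\},\qquad
\cU=\{\{w\},\{v,w\},P,V\},\qquad \cD=\{\{d\},\{c,d\},Q,V\}.
\]
The \emph{genie region} $\cG$ consists of the nonnegative tuples that satisfy
\begin{align}
U(S)-\tau(S)&\le n(S)\qquad (S\in\cU),\label{up}\\
D(S)-\tau(S)&\le m(S)\qquad (S\in\cD).\label{down}
\end{align}
Theorem~1 of \cite{zmne} states that the integral tuples of $\cC$ are exactly those of $\cG$.\footnote{The total rate within $S$, less $\tau(S)$, equals $\max_\prec\sum_{i\prec j}R_{ij}$. Hence \eqref{up} expands to inequalities (1), (3), (5) and (6)--(9) of \cite{zmne}, and \eqref{down} expands to its inequalities (2), (4), (10) and (11)--(14). We restore the plus sign missing in its (10). All references to \cite{zmne} are to the arXiv version.}

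\begin{thm}\label{capacity}
If $t=a$, then $\cC=\cG$. If $t\ne a$, then $\cC$ consists of the tuples in $\cG$ that satisfy
\begin{equation}\label{joint}
U(P)+D(Q)\le n_u+m_b+R_{xy}+R_{yx}+R_{xa}+R_{ay}+R_{xt}+R_{ty}
\end{equation}
for both ways of naming the other two users $x$ and $y$.
\end{thm}

The second theorem decides when the statement of \cite{zmne} holds, both for real and for integral rates. For $t\ne a$, let $E^{xy}$ be the tuple with
\[
R_{xy}=R_{ya}=R_{ax}=R_{yt}=R_{tx}=1
\]
and all other rates zero. Its messages form two directed triangles that share the arc $x\to y$.

\begin{thm}\label{when}
We have $\cC\ne\cG$ if and only if all eight gains are positive and
\begin{equation}\label{strict}
t\ne a,\qquad n_t>n_u,\qquad m_a>m_b .
\end{equation}
The set $\cG\setminus\cC$ contains an integral tuple if and only if \eqref{strict} holds and $E^{xy}\in\cG$ for at least one naming of $x$ and $y$.
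\end{thm}

\section{Achievability}\label{ach}
We first take $R$ to be integral. A \emph{packing} in $R$ is a multiset of directed cycles on $V$, of lengths $2$, $3$ or $4$, that uses each arc $i\to j$ at most $R_{ij}$ times. We write $\nu(S)$ for the number of its cycles that lie entirely in $S$.

\subsection{The Cyclic Scheme}
The scheme serves each cycle of length $k$ with $k-1$ levels in each direction, and sends all other bits uncoded. It requires \eqref{up} and \eqref{down} with $\nu$ in place of $\tau$.

\begin{lemm}\label{scheme}
An integral tuple $R$ is achievable, with zero error, if it has a packing such that
\[
U(S)-\nu(S)\le n(S)\quad(S\in\cU),\qquad
D(S)-\nu(S)\le m(S)\quad(S\in\cD).
\]
\end{lemm}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Choosing the Cycles}\label{choose}
A tournament has exactly one arc between each pair of vertices. For arc weights $r$, we define $\tau_r$ and packings in $r$ as we did for $R$.

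\begin{lemm}\label{pack}
Let $r$ be nonnegative integer weights that vanish outside the arcs of a tournament $T$ on $V$. Every packing of triangles in $r$ extends to a packing in $r$ with at least $\tau_r(V)$ cycles.
\end{lemm}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Let $R$ be an integral tuple in the region of Theorem~\ref{capacity}. We build its packing in three steps.

\emph{Pairs.} On each pair $\{i,j\}$ of users, take $\min(R_{ij},R_{ji})$ cycles of length $2$. Let $\mu(S)$ count those that lie in $S$. The remaining weights $r_{ij}=[R_{ij}-R_{ji}]^+$, where $[z]^+=\max(z,0)$, vanish outside the arcs of some tournament $T$. A linear order selects one direction from each pair, so
\[
\tau(S)=\mu(S)+\tau_r(S).
\]
If $|S|\le2$, then $\tau_r(S)=0$. If $|S|=3$, then $\tau_r(S)=0$ unless $S$ is a directed triangle of $T$, in which case $\tau_r(S)$ is the least weight on that triangle.

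\emph{Triangles.} The sets $P$ and $Q$ still need to save
\[
\alpha=[U(P)-\mu(P)-n_u]^+\qquad\text{and}\qquad
\beta=[D(Q)-\mu(Q)-m_b]^+
\]
levels. By \eqref{up} and \eqref{down}, $\alpha\le\tau_r(P)$ and $\beta\le\tau_r(Q)$. Thus $r$ has room for $\alpha$ triangles on $P$, and separately for $\beta$ triangles on $Q$. We claim that one packing meets both needs. This is clear if $\alpha\beta=0$. If $t=a$, then $P=Q$, and we take $\max(\alpha,\beta)$ triangles.

In the remaining case, $P$ and $Q$ are distinct directed triangles with positive weights. Call their only common arc $x\to y$. Their other arcs are $y\to a\to x$ and $y\to t\to x$, so
\[
\mu(P)=R_{yx}+R_{ay}+R_{xa},\qquad \mu(Q)=R_{yx}+R_{ty}+R_{xt}.
\]
Now \eqref{joint} reads $\alpha+\beta\le R_{xy}-R_{yx}=r_{xy}$. Hence the common arc has room for all these triangles, which proves the claim. This is our only use of \eqref{joint}.

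\emph{Completion.} Extend these triangles by Lemma~\ref{pack}, and add the cycles of length $2$. The resulting packing in $R$ has $\nu(S)\ge\tau(S)$ for $|S|\in\{1,2,4\}$, and
\[
\nu(P)\ge\mu(P)+\alpha\ge U(P)-n_u,\qquad
\nu(Q)\ge\mu(Q)+\beta\ge D(Q)-m_b .
\]
By \eqref{up}, \eqref{down} and Lemma~\ref{scheme}, $R$ is achievable.

\subsection{Real Rates}
We use the standard symbol extension \cite{pairs,ychannel}. A block of $L$ channel uses simulates one use of the network with gains $Ln_i$ and $Lm_i$: level $\ell$ of use $k$ serves as level $(\ell-1)L+k$. Conditions \eqref{up}--\eqref{joint} are preserved when rates and gains are multiplied by $L$. Hence every rational tuple in the region is achievable. The region is defined by finitely many linear inequalities with integer coefficients, so its rational tuples are dense in it. It is therefore contained in $\cC$.

\section{The Upper Bound}\label{upper}
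Fix a sequence of codes with rates $R$ and vanishing error probability. Let $W$ be the collection of all messages, and let $Y_j$ be everything that node $j$ observes. Write $h=H/N$ for entropy per channel use, and $\lesssim$ for an inequality that holds up to $o(1)$. We say that $Z$ \emph{determines} $Z'$ if $h(Z'\mid Z)\to0$. This relation is transitive, and it implies $h(\,\cdot\mid Z)\lesssim h(\,\cdot\mid Z')$. By Fano's inequality,
\begin{equation}\label{fano}
\text{$Y_j$ and the messages from node $j$ determine the messages to node $j$.}
\end{equation}

\subsection{The Uplink and Downlink Bounds}
We put the genie argument of \cite{mokhtar,zmne} in a form that will also give \eqref{joint}. For nonempty $S\subseteq V$, define two views of the $N$ channel uses.
\begin{itemize}
\item The uplink view $A_S$ consists of the level-wise sum of the signals of the users in $S$, and all messages whose source is not in $S$.
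\item The downlink view $B_S$ consists of the first $m(S)$ downlink levels, and all messages whose destination is not in $S$.
\end{itemize}
The signals in these views have $Nn(S)$ and $Nm(S)$ bits. The messages omitted from them have total rates $U(S)$ and $D(S)$. Since the messages are independent,
\begin{equation}\label{count}
U(S)-n(S)\lesssim h(W\mid A_S),\qquad D(S)-m(S)\lesssim h(W\mid B_S).
\end{equation}

\begin{lemm}\label{views}
The view $A_S$ determines $B_S$. For any linear order $\prec$ of $S$, either view, together with the messages $W_{ij}$ for $i\prec j$ in $S$, determines $W$.
\end{lemm}
\begin{proof}
From $A_S$ we compute all observations by induction on time. The earlier observations and the messages in $A_S$ give the current signals of the relay and of the users outside $S$. These signals and the sum in $A_S$ give all current observations. Applying \eqref{fano} to each node outside $S$ then gives the messages in $B_S$.

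It remains to prove the second assertion for $B_S$, which contains $Y_j$ for every $j\in S$. Take the users $j\in S$ in the order $\prec$. A message from $j$ is in $B_S$ if its destination is outside $S$, is given if its destination is a later user, and has already been recovered otherwise. So \eqref{fano} recovers all messages to $j$.
\end{proof}

For an order that attains $\tau(S)$, the lemma bounds both entropies in \eqref{count} by $\tau(S)+o(1)$. This proves \eqref{up} and \eqref{down}.

\subsection{The Joint Bound}
Let $t\ne a$, so that $P=\{a,x,y\}$ and $Q=\{t,x,y\}$. Apply Lemma~\ref{views} and \eqref{count} with the orders $x\prec a\prec y$ on $P$ and $t\prec y\prec x$ on $Q$. This gives
\begin{align}
U(P)-n_u&\lesssim h(W_{xa},W_{xy}\mid A_P)+R_{ay},\label{j1}\\
D(Q)-m_b&\lesssim h(W_{tx}\mid B_Q)+R_{ty}+R_{yx}.\label{j2}
\end{align}
Put $Z=(Y_x,W_{x5})$. Both $B_Q$ and $B_P$ contain $Z$, so $A_P$ determines $Z$. Moreover, $A_P$ contains $W_{tx}$, because $t\notin P$. Therefore
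\begin{align}
h(W_{tx}\mid B_Q)+h(W_{xa},W_{xy}\mid A_P)
&\lesssim h(W_{tx}\mid Z)+h(W_{xa},W_{xy}\mid Z,W_{tx})\nonumber\\
&= h(W_{tx},W_{xa},W_{xy}\mid Z)\nonumber\\
&\lesssim h(W_{xt},W_{xa},W_{xy}\mid Z)\nonumber\\
&\lesssim R_{xt}+R_{xa}+R_{xy}.\label{j3}
\end{align}
The third line follows from \eqref{fano}: the tuple $(Z,W_{xt},W_{xa},W_{xy})$ consists of $Y_x$ and all messages from $x$, so it determines $W_{tx}$. Adding \eqref{j1} and \eqref{j2}, using \eqref{j3} and letting $N\to\infty$, we obtain \eqref{joint}. The region of Theorem~\ref{capacity} is closed, so it contains $\cC$. This completes the proof of Theorem~\ref{capacity}.

\subsection{When the Joint Bound Is Needed}
We now prove Theorem~\ref{when}.

\emph{Necessity.} If $t=a$, then $\cC=\cG$. Let $t\ne a$ and $R\in\cG$. The order $x\prec t\prec a\prec y$ shows that
\[
\tau(V)\le f:=R_{xt}+R_{xa}+R_{xy}+R_{ta}+R_{ty}+R_{ay}.
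\]
If $n_t=n_u$, then $U(P)=U(V)-U(\{t\})$ and the order $t\prec y\prec x$ on $Q$ give
\[
U(P)\le n_u+f-R_{ta}-R_{tx}-R_{ty},\qquad
D(Q)\le m_b+R_{ty}+R_{tx}+R_{yx}.
\]
If $m_a=m_b$, then $D(Q)=D(V)-D(\{a\})$ and the order $y\prec x\prec a$ on $P$ give
\[
D(Q)\le m_b+f-R_{ta}-R_{xa}-R_{ya},\qquad
U(P)\le n_u+R_{yx}+R_{ya}+R_{xa}.
\]
In both cases the two inequalities add up to \eqref{joint}. Hence $\cC\ne\cG$ requires \eqref{strict}.

An integral $R\in\cG\setminus\cC$ must fall in the one case of Section~\ref{choose} that uses \eqref{joint}. There all five arcs of the two triangles have positive weight, so $R\ge E^{xy}$ coordinatewise for some naming. The left sides of \eqref{up} and \eqref{down} are maxima of sums of rates, so $E^{xy}\in\cG$. Every user sends and receives in $E^{xy}$, which forces $n_w,m_d>0$.

More generally, if $\cG\setminus\cC$ is nonempty, it contains a rational tuple that violates \eqref{joint}. Multiplying rates and gains by a common denominator and applying the last paragraph shows again that all gains are positive.

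\emph{Sufficiency.} Assume \eqref{strict}, and suppose that $\epsilon E^{xy}\in\cG$ with $0<\epsilon\le1$. This tuple has
\[
U(P)=D(Q)=4\epsilon,\qquad U(V)=D(V)=5\epsilon,\qquad
\tau(P)=\tau(Q)=\tau(V)=\epsilon .
\]
In particular, $n_u,m_b\ge3\epsilon$. Add two relay messages, of rates $R_{u5}=n_u-3\epsilon$ and $R_{5b}=m_b-3\epsilon$. The conditions for sets of size at most two are unchanged, and those for $P$ and $Q$ become equalities. Those for $V$ become $n_u+\epsilon\le n_t$ and $m_b+\epsilon\le m_a$, which hold by \eqref{strict}. So the new tuple is in $\cG$. It is not in $\cC$, since \eqref{joint} would require $2\epsilon\le\epsilon$.

If all gains are positive, we may take $\epsilon=1/5$. If $E^{xy}\in\cG$, we may take $\epsilon=1$, and the new tuple is integral. This proves Theorem~\ref{when}.

\section{Numerical Examples}\label{examples}
\subsection{Example 1: The Genie Bounds Are Not Tight}
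Let $(n_1,n_2,n_3,n_4)=(4,1,2,3)$ and $(m_1,m_2,m_3,m_4)=(2,4,3,1)$. Take
\[
R_{34}=R_{42}=R_{23}=R_{41}=R_{13}=1,
\]
with all other rates zero. All eight conditions in \eqref{up} and \eqref{down} hold with equality:
\[
\begin{array}{c|c|c|c|c}
S\in\cU & S\in\cD & U(S)\text{ or }D(S) & \tau(S) & n(S)\text{ or }m(S)\\ \hline
\{2\} & \{4\} & 1&0&1\\
\{2,3\} & \{1,4\} & 2&0&2\\
\{2,3,4\} & \{1,3,4\} & 4&1&3\\
V & V & 5&1&4
\end{array}
\]
However, \eqref{joint} with $(t,a,x,y)=(1,2,3,4)$ requires $4+4\le3+3+1$. So $R\notin\cC$. By Theorem~\ref{capacity}, the largest common rate of these five messages is $6/7$.

This refutes Theorem~1 of \cite{zmne}. As there are no relay messages, it also refutes Theorem~2 and Lemma~2 of that paper. One step that fails is the identity $\lambda=\beta_1+\gamma_1$ in its Appendix~B. In the notation used there, this example has $\lambda=1$ and $\beta_1=\gamma_1=0$.

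\subsection{Example 2: The Cyclic Scheme}
Keep the rates, and exchange the downlink gains of users $1$ and $2$. Now $t=a=1$ and $\alpha=\beta=1$, and the packing is the triangle $3\to4\to2\to3$. Writing $z_{ij}$ for the bit from $i$ to $j$, the scheme is
\[
\begin{array}{c|cccc}
\text{level}&1&2&3&4\\ \hline
\text{uplink}&z_{23}\oplus z_{42}&z_{34}\oplus z_{42}&z_{41}&z_{13}\\
\text{downlink}&z_{34}\oplus z_{42}&z_{42}\oplus z_{23}&z_{13}&z_{41}
\end{array}
\]
Users $4$, $2$ and $1$ decode from the levels $1$, $2$ and $4$, respectively. User $3$ reads $z_{13}$ on level $3$, and obtains $z_{23}$ by adding the first two levels to its own bit $z_{34}$.

\section{Remarks on the $K$-Node Network}\label{knode}
The proofs of Lemmas~\ref{scheme} and \ref{views} apply to any number of users. Section~VIII of \cite{zmne} conjectures that the genie bounds, taken over all sets $S$, give the capacity region for $K$ nodes. Example~1 satisfies the bounds for all $S$. Indeed, $U(S)-\tau(S)$ and $D(S)-\tau(S)$ do not decrease when a user joins $S$, as one sees by placing that user first or last in the order, respectively. Each $S$ may thus be enlarged to the set in $\cU$ or $\cD$ with the same strongest user. Adding users with zero gains and zero rates now shows that the conjecture fails for every $K\ge5$. We do not determine the capacity region for $K>5$.

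\section{Conclusions}\label{concl}
For all gains, a packing of directed cycles achieves the capacity region of the deterministic four-user relay network with relay messages, and no user has to forward bits. The genie bounds describe this region when one user is strongest in both directions, and in particular for reciprocal channels. In general, the two inequalities \eqref{joint} must be added.

\appendices
\section{Proof of Lemma \ref{scheme}}\label{appA}
Consider a batch of $R_{ij}$ bits from each node $i$ to each other node $j$. Give every arc of every packed cycle its own bit of the corresponding message. We charge each level that we use to one user, and afterwards check that this user and all stronger users have access to it. Users put zero on every level for which nothing is prescribed.

On a packed cycle, let $z_i$ be the bit that user $i$ sends to its successor, and let $j^-$ be the predecessor of $j$. Let $p$ and $q$ be the strongest users of the cycle in the uplink and in the downlink, respectively.
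\begin{itemize}
\item Each user $i\ne p$ of the cycle is charged one uplink level, on which $i$ sends $z_i$ and $p$ sends $z_p$. The relay thus knows $z_i\oplus z_p$ for all $i$ on the cycle, and hence the sum of any two of its bits.
\item Each user $j\ne q$ of the cycle is charged one downlink level, on which the relay sends $z_{j^-}\oplus z_j$. User $j$ cancels $z_j$ and obtains its bit. User $q$ hears all these levels. Their sum is $z_{q^-}\oplus z_q$, so $q$ obtains its bit as well.
\end{itemize}
Every other bit is sent uncoded. It takes one uplink level, charged to its source, unless the source is the relay. It takes one downlink level, charged to its destination, unless the destination is the relay.

Thus a user is charged one uplink level for each of its own bits, except for the bit $z_p$ of each cycle. A set $S\in\cU$ consists of the $|S|$ weakest transmitters, so it contains $p$ exactly when it contains the whole cycle. Its users are therefore charged $U(S)-\nu(S)\le n(S)$ uplink levels in total. Number the uplink levels from $1$, taking first those charged to $w$, then those charged to $v$, $u$ and $t$. A level charged to $i$ gets a number at most $n_i$, as required.

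Likewise, a set $S\in\cD$ is charged $D(S)-\nu(S)\le m(S)$ downlink levels, and we number them in the order $d,c,b,a$.

The users send batch $k$ in channel use $k$, and the relay serves it in use $k+1$. So $N$ uses deliver $N-1$ batches without error. \qed

\section{Proof of Lemma \ref{pack}}\label{appB}
Add directed triangles to the packing as long as the weights permit, and then add cycles of length $4$ in the same way. Call an arc $ij$ of $T$ \emph{full} if it is used $r_{ij}$ times. Call a set of arcs of $T$ a \emph{cover} if it meets every directed cycle of $T$. No further cycle can be added, so the full arcs form a cover.

If $F$ is a cover, then $T-F$ is acyclic. In some linear order of $V$, all arcs of $T-F$ therefore go from a later to an earlier vertex, so $\tau_r(V)\le\sum_{ij\in F}r_{ij}$. If $F$ consists of full arcs and meets no packed cycle twice, this sum is the number of packed cycles. It suffices to find such a cover. Start with an inclusion-minimal cover $F$ of full arcs.

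If a vertex of $T$ has out-degree $0$ or $3$, then $T$ has at most one directed cycle. Thus $|F|\le1$, and we are done.

Otherwise the out-degrees are $2,2,1,1$. Rename the vertices so that $1\to2$ joins those of out-degree $2$, and $3\to4$ joins those of out-degree $1$. The degrees force the other arcs to be $23$, $24$, $13$ and $41$. Every cycle uses $41$, the only arc that lowers the label, so the cycles are $124$, $134$ and $1234$. The minimal covers are therefore
\[
\{41\},\qquad\{12,13\},\qquad\{24,34\},\qquad\{13,23,24\},\qquad\{12,34\}.
\]
Each meets every cycle once, except that $\{12,34\}$ meets $1234$ twice. So we are done unless $F=\{12,34\}$ and a copy of $1234$ was packed. In that case, $34$ and $41$ were not full when we stopped adding triangles. Since the triangle $134$ could not be added, $13$ was full. Hence $\{12,13\}$ is the required cover. \qed

\end{document}
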